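\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}
\begin{frontmatter}

\title{Optimal spatial modulus of continuity for degenerate stochastic
integral-partial differential equations with additive noise and Neumann
boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case spatial regularity of the Feynman--Kac solution of a
possibly degenerate semilinear stochastic integral-partial differential equation
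with additive Brownian noise and a nonlinear Neumann boundary condition. We assume
a bounded $C^3$ domain, a $C^4$ noise coefficient, Lipschitz data, jumps that stay in
the domain and obey the usual pointwise bounds, and a boundary flux of finite
$2$-variation in time. We first prove that the solution almost surely has the
modulus of continuity $r\sqrt{\log\log\log(1/r)}$. We then show that a linear
equation attains this modulus in every smooth bounded domain of dimension
$n\geq2$, with $C^\infty$ coefficients when $n\geq3$. For operators without a
diffusion part we find the optimal modulus for every L\'evy measure $\nu$. In such
domains these operators always have Lipschitz solutions if and only if
$\log\log(1/\epsilon)\int_{|e|\leq\epsilon}|e|^2\nu(de)$ stays bounded as $\epsilon\to0$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Stochastic viscosity solutions go back to Lions and Souganidis \cite{LS}. Buckdahn
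and Ma \cite{BM} related them to the backward doubly stochastic differential
equations of Pardoux and Peng \cite{PP}. Neumann conditions enter this theory through
the generalized backward stochastic differential equations (GBSDEs) of Pardoux and
Zhang \cite{PZ}, which contain an integral against a boundary local time. Boufoussi
et al.\ \cite{BCM} combined the two constructions. Stochastic integral-partial
differential equations (SIPDEs) with Neumann conditions were treated by Aman and Ren
\cite{AR}, Wu \cite{Wu} and Elmansouri et al.\ \cite{EEME}. These works seek the
solution among continuous random fields. Continuity is already delicate, since one
has to integrate against the difference of two local times. Pardoux and
R\u{a}\c{s}canu \cite{PR} point out a gap in the continuity proof of \cite{PZ} and
repair it. For deterministic degenerate Neumann problems, Jakobsen and Georgelin
\cite{JG} proved H\"older estimates that extend a Lipschitz result of Barles \cite{Ba}.
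Kim and Ryu \cite{KR} recently obtained Sobolev and H\"older estimates for the Neumann
problem for second order stochastic equations. As far as we know, the optimal
regularity has not been determined when degeneracy, noise and a Neumann boundary
occur together, even without jumps.

We consider the equation of \cite{Wu},
\begin{align}\label{SIPDE}
\left\{\begin{array}{ll}
du+[\cL u+f(t,x,u,\nabla u\,\sigma,\mathcal{A}u)]dt+g(t,x)\overleftarrow{d}B(t)=0
 &\mbox{in }[0,1]\times\mho,\\
\frac{\partial u}{\partial\nn}+h(t,x,u)=0&\mbox{on }[0,1]\times\partial\mho,\\
u(1,\cdot)=l&\mbox{on }\bar\mho .
\end{array}\right.
\end{align}
Here $\mho\subset\mathbb{R}^n$ is a bounded domain with inner normal $\nn$, $\cL$
generates a possibly degenerate jump diffusion with L\'evy measure $\nu$, and
$\mathcal{A}$ is an integral operator. Wu obtains a stochastic viscosity solution $u$
from a Feynman--Kac formula, and \cite[Proposition 6]{Wu} states that it is almost
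surely continuous. We ask how far this conclusion can be improved for regular data.

One might expect $u$ to be Lipschitz in $x$. It is Lipschitz in the whole space, where
subtracting the noise leaves an equation with Lipschitz data. Under our assumptions
it is also Lipschitz if $g\equiv0$ or $n=1$ (Proposition \ref{lip}). In general it is
not. Under (A2.1)--(A2.3) below, Theorem \ref{upper} gives, for small $|x-x'|$,
\begin{equation}\label{triple}
\sup_t|u(t,x)-u(t,x')|\leq\mathcal{K}|x-x'|\sqrt{\log\log\log\frac1{|x-x'|}},
\qquad \mathcal{K}<\infty\ \mbox{ a.s.}
\end{equation}
Theorem \ref{lower} constructs, in every smooth bounded domain with $n\geq2$, a
degenerate diffusion operator $\cL$ with time-dependent drift for which the solution of
\[
du+\cL u\,dt+\overleftarrow{d}B(t)=0,\qquad
\frac{\partial u}{\partial\nn}=u,\qquad u(1,\cdot)=0
\]
almost surely attains the modulus \eqref{triple} at all small scales. For $n\geq3$ the
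coefficients of $\cL$ are $C^\infty$.

Both theorems also cover operators without a diffusion part, and they give matching
bounds for each $\nu$. In smooth bounded domains with $n\geq2$, all such equations have
Lipschitz solutions if and only if
\begin{equation}\label{criterion}
\limsup_{\epsilon\to0}\ \log\log(1/\epsilon)\int_{|e|\leq\epsilon}|e|^2\nu(de)<\infty .
\end{equation}

Two known ideas lie behind the proofs. First, the normal component of the derivative
of a reflected flow is reset at each visit to the boundary; see Deuschel and Zambotti
\cite{DZ}, Burdzy \cite{Bu} and Andres \cite{An}. We use a version of this for finite
differences, which pairs the increments of $B$ with excursions of the flow. Second,
the $2$-variation norm of Brownian motion on a grid of $m$ points has order
$\sqrt{\log\log m}$; see Taylor \cite{Ta}, Qian \cite{Qi} and Lewko and Lewko \cite{LL}.
The new point is that a smooth drift can prescribe a different set of boundary visits
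for each starting point. At spatial resolution $r$ there is room for all partitions of
a time grid with about $\log(1/r)$ points, which explains the three logarithms.

Section 2 contains the assumptions and the basic estimates. Section 3 estimates
integrals against the difference of two local times. Section 4 proves the upper bound,
and Section 5 constructs the examples.

\section{Preliminaries}

Let $B$ and $W$ be Brownian motions in $\mathbb{R}^m$ and $\mathbb{R}^d$. Let $N$ be a
Poisson random measure on $[0,1]\times\cE$, where $\cE$ is a Euclidean space without
its origin, and let $\tilde N(ds,de)=N(ds,de)-\nu(de)ds$. We put $\rho(e)=1\wedge|e|$
and assume $\int\rho^2d\nu<\infty$. We realize $B$ and $(W,N)$ on the two factors of a
product space and use the following notation.

$\bullet$ $E^B$ and $P^B$ refer to $B$. The symbols $E$ and $\|\cdot\|_p$ refer to $(W,N)$
only, and $(\cF_s)$ is the augmented filtration of $(W,N)$.

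$\bullet$ For a semimartingale $S$ with martingale part $S^m$ and finite variation part
$S^v$, we put $\|S\|_{\mathcal{H}^4}=\|\sup|S^m|\|_4+\|\int|dS^v|\|_4$.

$\bullet$ For finitely many stopping times $\tau_0\leq\tau_1\leq\cdots$, we write
$\osc_kS$ for the oscillation of $S$ on $I_k=[\tau_k,\tau_{k+1}]$, and
$\cQ(S)=(\sum_k(\osc_kS)^2)^{1/2}$.

$\bullet$ $C$ and $c$ are positive deterministic constants whose values may change.

We fix $\varsigma\in\{0,1\}$, where $\varsigma=1$ means that a diffusion part is allowed.
For integers $j,J\geq0$ and for $r>0$, define
\begin{gather*}
\Sigma_j=\varsigma+\int_{\rho^2\leq2^{-j}}\rho^2d\nu,\qquad
\Lambda_J^2=1+\max_{0\leq j\leq J}\Sigma_j\log(2+j),\\
J(r)=\min\{J\geq0:2^{-2^J}\leq r\},\qquad \Lambda(r)=\Lambda_{J(r)}.
\end{gather*}
The optimal modulus will be $r\Lambda(r)$. Since $\Sigma_j$ is nonincreasing,
\begin{equation}\label{slow}
\Lambda_J\mbox{ is nondecreasing and }\Lambda_J^2/\log(2+J)\mbox{ is nonincreasing.}
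\end{equation}
For small $r$ we always have $\Lambda(r)\leq C\sqrt{\log\log\log(1/r)}$, and the reverse
bound holds if $\varsigma=1$. The function $\Lambda$ is bounded exactly when $\varsigma=0$
and \eqref{criterion} holds.

Let $\mho=\{\phi>0\}$ be bounded and connected, with $\phi\in C_b^3(\mathbb{R}^n)$,
$\partial\mho=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial\mho$. Thus $\nn=\nabla\phi$.
With $\gamma=\gamma(t,x,e)$, the operators in \eqref{SIPDE} are
\begin{align*}
\cL\psi&=b\cdot\nabla\psi+\tfrac12\mathrm{tr}(\sigma\sigma^*\nabla^2\psi)
+\int_\cE[\psi(x+\gamma)-\psi(x)-\nabla\psi(x)\cdot\gamma]\nu(de),\\
\mathcal{A}\psi&=\int_\cE[\psi(x+\gamma)-\psi(x)]\lambda(e)\nu(de),
\qquad\lambda\in L^2(\nu)\cap L^\infty(\nu).
\end{align*}
A weight of this kind is used in \cite{BBP}. The choice $\lambda\equiv1$ of \cite{Wu} is
covered when $\nu$ is finite, and the weight plays no role in our examples. All
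coefficients are deterministic and Borel, and they satisfy the following conditions.

\medskip\noindent
(A2.1) The functions $b$, $\sigma$ and $\gamma(\cdot,\cdot,e)/\rho(e)$ are continuous on
$[0,1]\times\bar\mho$. They are bounded and Lipschitz in $x$, uniformly in $(t,e)$. Moreover
$x+\gamma(t,x,e)\in\bar\mho$, and $\sigma\equiv0$ if $\varsigma=0$.

\noindent
(A2.2) The functions $f,h,l$ are continuous, and Lipschitz in all variables other than
$t$, uniformly in $t$. Moreover $g\in C_b^{0,4}([0,1]\times\mathbb{R}^n;\mathbb{R}^m)$.

\noindent
(A2.3) There is a nondecreasing function $w$ on $[0,1]$ such that
\[
|h(t,x,y)-h(s,x,y)|^2\leq(1+y^2)(w(t)-w(s)),\qquad s\leq t.
\]

These conditions ask for more regularity than \cite{Wu} does, but they contain no
monotonicity assumption. Note that for $\psi\in C^3$ on a ball containing $\bar\mho$, the
functions $\cL\psi$ and $\mathcal{A}\psi$ are bounded and Lipschitz in $x$, with constant
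$C\|\psi\|_{C^3}$.

Let $(X,A)=(X^{t,x},A^{t,x})$ be the unique solution on $[t,1]$ of
\begin{equation}\label{RSDE}
dX=b(s,X)ds+\sigma(s,X)dW+\int_\cE\gamma(s,X_-,e)\tilde N(ds,de)+\nabla\phi(X)dA
\end{equation}
with $X(t)=x$ and $A(t)=0$. Here $X$ takes values in $\bar\mho$, and $A$ is continuous,
nondecreasing, and increases only when $X\in\partial\mho$; see \cite{MR,Wu}. Primes will
denote the processes started from a second point $(t',x')$ with $t'\geq t$. We put
\[
\delta=|x-x'|+|t-t'|^{1/8},\qquad X^*=\sup_{t'\leq s\leq1}|X(s)-X'(s)|.
\]

\begin{proposition}\label{forward}
We have $\|X^*\|_4+EA(t')\leq C\delta$. For every $\mu>0$ and every stopping time $\tau$
with values in $[t,1]$, we have $E[e^{\mu(A(1)-A(\tau))}|\cF_\tau]\leq C_\mu$.
\end{proposition}

\begin{proof}
It\^o's formula gives
\begin{equation}\label{phi}
d\phi(X)=dA+\cL\phi\,ds+\nabla\phi\,\sigma\,dW
+\int_\cE[\phi(X_-+\gamma)-\phi(X_-)]\tilde N(ds,de).
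\end{equation}
The martingale part has bounded jumps and bounded predictable bracket, which gives the
exponential bound.

Following \cite{LSz}, let $F_p(y,y')=e^{-\mu(\phi(y)+\phi(y'))}|y-y'|^p$ for $p=4,8$.
For $y\in\partial\mho$ and $y'\in\bar\mho$ we have $(y-y')\cdot\nabla\phi(y)\leq C|y-y'|^2$.
Hence, for large $\mu$, the local time terms in It\^o's formula for $F_p$ are nonpositive.
The formula for $F_8(X,x)$ gives $E|X(t')-x|^8\leq C(t'-t)$, and then \eqref{phi} gives
$EA(t')\leq C\delta$. The process $F_p(X,X')$ has drift at most $CF_p$ and bracket density
at most $CF_p^2$. Gronwall's lemma with $p=8$ yields $E|X(s)-X'(s)|^8\leq C\delta^8$.
Doob's inequality with $p=4$ then yields $E(X^*)^4\leq C\delta^4$.
\end{proof}

\begin{proposition}\label{square}
We have $\|\cQ(S)\|_4\leq C\|S\|_{\mathcal{H}^4}$, with $C$ independent of the stopping times.
\end{proposition}

\begin{proof}
It suffices to treat a martingale. Let $a_k=(\osc_kS)^2$,
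$b_k=[S](\tau_{k+1})-[S](\tau_k)$ and $E_k=E[\,\cdot\,|\cF_{\tau_k}]$. The
Burkholder--Davis--Gundy inequality gives $E_ka_k\leq CE_kb_k$ and $Ea_k^2\leq CEb_k^2$.
The variables $a_k-E_ka_k$ are orthogonal, and $\|\sum E_kb_k\|_2\leq2\|\sum b_k\|_2$ by
the dual form of Doob's inequality. Hence $\|\sum a_k\|_2\leq C\|\sum b_k\|_2$.
\end{proof}

Let $G(t,x)=\int_t^1g(s,x)dB(s)$, extended to be constant in $t$ outside $[0,1]$. Fix a
ball $\mathcal{O}\supset\bar\mho$. For an interval $I$ and for $\ell>0$, put
\[
[G]_I=\sup_{s,s'\in I}\|G(s)-G(s')\|_{C^3(\bar{\mathcal{O}})},\qquad
\xi(s,\ell)=1\vee\sup_{\ell'\geq\ell}\frac{\ell^{1/8}}{\ell'^{\,5/8}}[G]_{[s-\ell',s+\ell']}.
\]
The definition gives
\begin{equation}\label{xi}
\xi(s',\ell)\leq2\xi(s,\ell)\ \mbox{ if }|s-s'|\leq\ell,\qquad
\xi(s,\ell')\leq(\ell'/\ell)^{1/8}\xi(s,\ell)\ \mbox{ if }\ell'\geq\ell.
\end{equation}
Most of our estimates depend on $B$ only through
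\[
\Xi=1+[G]_{[0,1]}+\int_0^1\!\!\int_\cE\rho^2\xi(s,\rho^2)^8\nu(de)ds
+\int_0^1\sup_{j\geq0}\frac{\xi(s,2^{-j})^4}{\log^2(2+j)}\,ds.
\]

\begin{proposition}\label{noise}
The process $G$ is continuous with values in $C^3(\bar{\mathcal{O}})$. There is $c_0>0$ such
that $E^B\exp(c_0[G]_I^2/|I|)\leq2$ for all $I$. Moreover $E^B\Xi<\infty$.
\end{proposition}

\begin{proof}
The Wiener integral $G$ is continuous in $W^{4,n+1}(\mathcal{O})$, which embeds in
$C^3(\bar{\mathcal{O}})$. Apply the inequalities of Minkowski and Doob to its derivatives of
order at most four. For $p\geq n+1$ this gives $(E^B[G]_I^p)^{1/p}\leq C\sqrt{p|I|}$, and
hence the exponential bound. Next,
\[
\xi(s,\ell)\leq1+C\sum_{i\geq1}2^{-i/8}(2^i\ell)^{-1/2}[G]_{[s-2^i\ell,s+2^i\ell]},
\]
so $E^Be^{c\xi(s,\ell)^2}\leq C$ uniformly in $s$ and $\ell$. This bounds the mean of the
first integral in $\Xi$. For the second, the probability that
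$\sup_j\xi(s,2^{-j})^2/\log(2+j)>y$ is at most $C\sum_j(2+j)^{-cy}$, which decays
exponentially for large $y$.
\end{proof}

\section{GBSDEs with jumps and differences of local times}

In this section we fix a path of $G$ with $\Xi<\infty$. Put
\begin{align*}
\tilde f(t,x,y,z,j)&=f(t,x,y+G,z+\nabla G\,\sigma,j+\mathcal{A}G)+\cL G,\\
\tilde h(t,x,y)&=h(t,x,y+G)+\nabla\phi\cdot\nabla G.
\end{align*}
These functions are Lipschitz in $x$ with constant $C\Xi$ and in $(y,z,j)$ with constant
$C$. At $(y,z,j)=0$ they are bounded by $C\Xi$. Consider the GBSDE with jumps
\begin{align}\label{GBSDE}
U(s)={}&l(X(1))+\int_s^1\tilde f\Big(r,X,U,V,\int_\cE Q\lambda\,d\nu\Big)dr
+\int_s^1\tilde h(r,X,U)dA\notag\\
&-\int_s^1V\,dW-\int_s^1\!\!\int_\cE Q\,\tilde N(dr,de),\qquad t\leq s\leq1.
\end{align}
For large $\mu$, the usual contraction argument (see \cite{PZ,Wu}) gives a unique solution with
\[
E\int_t^1e^{\mu A}\big[(U^2+|V|^2+\|Q\|_{L^2(\nu)}^2)ds+U^2dA\big]<\infty,
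\]
and this solution depends measurably on $G$. We define the \emph{Feynman--Kac solution}
of \eqref{SIPDE} by
\begin{equation}\label{defu}
u(t,x)=v(t,x)+G(t,x),\qquad v(t,x)=U^{t,x}(t).
\end{equation}
This is the field of \cite[Theorems 6 and 7]{Wu}, written after the Doss--Sussmann
transformation. Our proofs use only \eqref{GBSDE} and \eqref{defu}, and do not use the
viscosity property.

On $[t',1]$, let $K=A-A(t')-A'$.

\begin{lemma}\label{linear}
We have $|U|\leq C\Xi$ and $\|U\|_{\mathcal{H}^4}\leq C\Xi$. There is a semimartingale
$\Gamma$ with $\Gamma(t')=1$ and $\|\Gamma\|_{\mathcal{H}^4}\leq C$ such that
\[
|v(t,x)-v(t',x')|\leq C\Xi\delta+\Big|E\int_{t'}^1H\,dK\Big|,\qquad
H(s)=\Gamma(s)\tilde h(s,X(s),U(s)).
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{\mu(s+A(s))}U(s)^2$ with $\mu$ large, and use Proposition
\ref{forward}. For every stopping time $\tau$ we get
\[
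U(\tau)^2+E\Big[\int_\tau^1(|V|^2+\|Q\|^2_{L^2(\nu)})ds\,\Big|\,\cF_\tau\Big]\leq C\Xi^2.
\]
By the energy inequality, the integral over $[t,1]$ has $L^2$ norm at most $C\Xi^2$. The
total variation of the finite variation part of $U$ therefore has $L^4$ norm at most
$C\Xi$. As $U$ is bounded, the same bound holds for the supremum of its martingale part.
Taking expectations in \eqref{GBSDE} also gives $|v(t,x)-EU(t')|\leq C\Xi\delta$.

Let bars denote differences of the two solutions. Linearization gives
\begin{align*}
-d\bar U={}&\Big(a_1\bar U+a_2\cdot\bar V+a_3\int_\cE\bar Q\lambda\,d\nu+r_1\Big)ds
+(a_4\bar U+r_2)dA'\\
&+\tilde h(s,X,U)dK-\bar V\,dW-\int_\cE\bar Q\,\tilde N(ds,de),
\end{align*}
with predictable $|a_i|\leq C$ and with $|r_i|\leq C\Xi X^*$. Define $\Gamma$ by
\[
d\Gamma=\Gamma_-\Big(a_1ds+a_2\cdot dW+a_3\int_\cE\lambda\,\tilde N(ds,de)+a_4dA'\Big).
\]
Since $\lambda\in L^2(\nu)\cap L^\infty(\nu)$ and $A'(1)$ has all exponential moments,
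$\Gamma^*=\sup|\Gamma|$ satisfies $\|\Gamma^*\|_p\leq C_p$ for all $p$. Thus
$\|\Gamma\|_{\mathcal{H}^4}\leq C$. The product rule gives
\[
E\bar U(t')=E\Big[\Gamma(1)\bar U(1)+\int_{t'}^1\Gamma(r_1ds+r_2dA')\Big]+E\int_{t'}^1H\,dK.
\]
By Proposition \ref{forward}, the first term on the right is at most $C\Xi\delta$ in
absolute value.
\end{proof}

To estimate the remaining integral, put $D=\phi(X)-\phi(X')$ and $M=D-K$. By \eqref{phi},
\begin{equation}\label{M}
\begin{gathered}
dM=\alpha_0ds+\alpha_1dW+\int_\cE\alpha_2\tilde N(ds,de),\\
|D|+|\alpha_0|\leq CX^*,\qquad|\alpha_1|\leq C\varsigma X^*,\qquad|\alpha_2|\leq C\rho X^*.
\end{gathered}
\end{equation}
If $D>0$ then $X\notin\partial\mho$, and if $D<0$ then $X'\notin\partial\mho$. So $K$ is
nonincreasing on intervals where $D>0$ and nondecreasing on intervals where $D<0$.

For $\epsilon\in\{1,1/2,1/3,\dots\}$, define $\tau_0=t'$ and
\[
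\hat\tau_k=(\tau_k+\epsilon)\wedge1,\qquad
\tau_{k+1}=\inf\{s\geq\hat\tau_k:D(s)D(\hat\tau_k)\leq0\}\wedge1.
\]
These stopping times \emph{do not depend on $B$}. Sums over $k$ run over the at most
$1/\epsilon$ indices with $\tau_k<1$. We put $d_k=|D(\tau_k)|+\osc_kM$.

\begin{lemma}\label{excursion}
We have
\[
\Big|E\int_{t'}^1H\,dK\Big|\leq C\Xi\delta
+C\liminf_{\epsilon\to0}\Big\|\sum_k[G]_{I_k}d_k\Big\|_{4/3}.
\]
\end{lemma}

\begin{proof}
Step 1: pathwise bounds. If $k\geq1$ and $\tau_k<1$, then either $D(\tau_k)=0$ or
$D(\tau_k)D(\tau_k-)\leq0$. Since $K$ is continuous,
\begin{equation}\label{overshoot}
|D(\tau_k)|\leq|\Delta M(\tau_k)|\leq\osc_{k-1}M.
\end{equation}
With Proposition \ref{square} and \eqref{M}, this gives $\|(\sum_kd_k^2)^{1/2}\|_4\leq C\delta$.

We also have $|D|\leq d_k$ on $I_k$. To see this, suppose that $D(s)>0$. Let $r$ be the
supremum of the times in $[\tau_k,s]$ at which $D\leq0$, with $r=\tau_k$ if there are none.
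Then $K$ is nonincreasing on $[r,s]$. Moreover $r=\tau_k$, or one of $D(r)$ and $D(r-)$ is
nonpositive. In each case $D(s)\leq d_k$. The case $D(s)<0$ is symmetric. It follows that
$\osc_kK\leq3d_k$.

Step 2: summation by parts. Let $H^\epsilon$ equal $H(\tau_k)$ on $[\tau_k,\hat\tau_k)$ and
equal $H$ elsewhere. Then $H^\epsilon\to H$ at every continuity point of $H$. Since $dK$ has
no atoms, dominated convergence gives $E\int H^\epsilon dK\to E\int H\,dK$. The process $K$
is monotone on $[\hat\tau_k,\tau_{k+1}]$, so
\[
\Big|\int_{I_k}H^\epsilon dK-H(\tau_k)(K(\tau_{k+1})-K(\tau_k))\Big|\leq3d_k\osc_kH.
\]
Now write $K=D-M$. Summation by parts and $|H|\leq C\Xi\Gamma^*$ give
\[
\Big|\sum_kH(\tau_k)(D(\tau_{k+1})-D(\tau_k))\Big|\leq C\Xi\Gamma^*X^*+\sum_kd_k\osc_kH.
\]
In the corresponding sum for $M$, the martingale part has mean zero and the drift
contributes at most $C\Xi\Gamma^*X^*$. Therefore
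\[
\Big|E\int_{t'}^1H^\epsilon dK\Big|\leq C\Xi\delta+4E\sum_kd_k\osc_kH.
\]

Step 3: the oscillation of $H$. By (A2.2) and (A2.3),
\begin{equation}\label{oscH}
\osc_kH\leq C\Gamma^*[G]_{I_k}+Ce_k,
\end{equation}
where $e_k=\Xi\osc_k\Gamma+\Gamma^*(\Xi\osc_kX+\Xi\sqrt{\osc_kw}+\osc_kU)$.
Proposition \ref{square} and Lemma \ref{linear} give $\|(\sum e_k^2)^{1/2}\|_2\leq C\Xi$.
Hence $E\sum d_ke_k\leq C\Xi\delta$. For the first term of \eqref{oscH}, use H\"older's
inequality and $\|\Gamma^*\|_4\leq C$.
\end{proof}

The next estimate is where the small jumps of $\nu$ enter.

\begin{lemma}\label{scales}
For $J\geq0$, let $R_{J,\epsilon}^2=\sum_{k:|I_k|<2^{-J}}[G]_{I_k}^2$. Then
\[
\Big\|\sum_k[G]_{I_k}d_k\Big\|_{4/3}\leq C\delta\,(\Xi\Lambda_J+\|R_{J,\epsilon}\|_2).
\]
\end{lemma}

\begin{proof}
Put
\[
\Theta=\int_0^1\!\!\int_\cE\rho^2\xi(s,\rho^2)^4\,(N(ds,de)+\nu(de)ds).
\]
Its mean is at most $2\Xi$ and its variance is at most $\Xi$. So any term bounded by
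$CX^*(\Xi+\Theta)$ has $L^{4/3}$ norm at most $C\Xi\delta$.

Step 1: overshoots, drift and short intervals. Let $k\geq1$. By \eqref{overshoot},
$D(\tau_k)=0$ unless $N$ has an atom $(\tau_k,e)$, and in that case
$|D(\tau_k)|\leq C\rho(e)X^*$. With $\ell'=\rho^2\vee|I_k|$, Young's inequality gives
\[
\rho\,[G]_{I_k}\leq\xi(\tau_k,\rho^2)\rho^{3/4}\ell'^{\,5/8}
\leq|I_k|+2\rho^2\xi(\tau_k,\rho^2)^4.
\]
Including $k=0$, we obtain $\sum_k[G]_{I_k}|D(\tau_k)|\leq CX^*(\Xi+\Theta)$.

The intervals with $|I_k|<2^{-J}$ contribute at most $R_{J,\epsilon}\cQ(M)$ to
$\sum_k[G]_{I_k}\osc_kM$, and $\|\cQ(M)\|_4\leq C\delta$. Call the other intervals long.
On them the drift of $M$ contributes at most $C\Xi X^*$. It remains to treat the
martingale part of $M$ on the long intervals.

Step 2: decomposition by scale. Give the Brownian part the mark $e=0$, with $\rho(0)=0$.
Let $\mathsf{m}$ be the measure $\rho^2\nu$ together with an atom of mass $\varsigma$ at $0$.
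With $\ell_j=2^{-j}$ we have $\mathsf{m}\{\rho^2\leq\ell_j\}=\Sigma_j$. For $0\leq j\leq J$,
consider the disjoint predictable sets
\[
P_{kj}=\big\{(s,e):\tau_k<s\leq\tau_{k+1},\
\ell_j/2<\max(s-\tau_k,\rho(e)^2,\ell_J)\leq\ell_j\big\}.
\]
Let $M^{kj}$ be the martingale obtained by restricting $\alpha_1$ and $\alpha_2$ to $P_{kj}$,
and let $m_{kj}=\sup|M^{kj}|$. We must bound $\sum[G]_{I_k}m_{kj}$, summed over long $I_k$
and all $j\leq J$.

Suppose first that $\ell_j\geq2|I_k|$. Then $j<J$ and $\tau_{k+1}\leq\tau_k+\ell_j/2$. So
$M^{kj}$ is a compensated sum of jumps with $\rho^2>\ell_j/2\geq|I_k|$. For these marks and
for $s\in I_k$ we have $[G]_{I_k}\leq\rho\,\xi(s,\rho^2)$. Bounding $m_{kj}$ by the total
variation of $M^{kj}$, we see that all such pairs $(k,j)$ contribute at most $CX^*\Theta$.

For the pairs with $\ell_j<2|I_k|$, put $\xi_{kj}=\xi(\tau_k,\ell_j)$. Then
\[
[G]_{I_k}m_{kj}\leq C\xi_{kj}|I_k|^{5/8}\ell_j^{-1/8}m_{kj}
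=C\Big(\frac{\ell_j}{|I_k|}\Big)^{1/8}|I_k|^{3/4}\cdot\ell_j^{-1/4}\xi_{kj}m_{kj}.
\]
The sum of $(\ell_j/|I_k|)^{1/6}|I_k|$ over these pairs is at most $C$. By H\"older's
inequality they contribute at most $C\Psi^{1/4}$, where
\[
\Psi=\sum_k\sum_{j=0}^J\ell_j^{-1}\xi_{kj}^4m_{kj}^4 .
\]
This sum runs over all $k$ and $j$, so it involves no selection according to $|I_k|$.

Step 3: the bound $E\Psi\leq C\delta^4\Xi\Lambda_J^4$. A martingale $S$ started at $0$
satisfies $E\sup|S|^4\leq CE[\langle S\rangle(1)^2+\sum|\Delta S|^4]$. We apply this to
$\xi_{kj}M^{kj}$, which is a martingale because $\xi_{kj}$ is bounded and
$\cF_{\tau_k}$-measurable. The set $P_{kj}$ has $ds\otimes\mathsf{m}$-measure at most
$\ell_j\Sigma_j$, and $\xi_{kj}\leq2\xi(s,\ell_j)$ on it. Hence \eqref{M} gives
\[
E\Psi\leq CE\Big[(X^*)^4\sum_{k,j}\int_{P_{kj}}
\xi(s,\ell_j)^4\Big(\Sigma_j+\frac{\rho^2}{\ell_j}\Big)\mathsf{m}(de)ds\Big].
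\]
We bound the inner sum pathwise. By \eqref{xi},
$\xi(s,\ell_j)^4\leq(\ell_j/\rho^2)^{1/2}\xi(s,\rho^2)^4$ when $0<\rho^2\leq\ell_j$. So the
term $\rho^2/\ell_j$ contributes at most $\iint\rho^2\xi(s,\rho^2)^4\nu(de)ds\leq\Xi$. For the
same reason, the term $\Sigma_j$ contributes at most $C\Xi$ on the set $\{\rho^2>\ell_j/2\}$.

On the rest of $P_{kj}$ we have $\ell_j/2<\max(s-\tau_k,\ell_J)\leq\ell_j$, so $s$ determines
$(k,j)$. Integrating in $e$ gives at most one more factor $\Sigma_j$. This part is therefore
at most
\[
\int_0^1\max_{j\leq J}\xi(s,\ell_j)^4\Sigma_j^2\,ds\leq\Xi\Lambda_J^4.
\]
Proposition \ref{forward} now gives the bound on $E\Psi$, and the lemma follows.
\end{proof}

\section{The modulus of continuity for SIPDEs with nonlinear Neumann boundary conditions}

We first record the cases in which there is no logarithmic loss.

\begin{proposition}\label{lip}
Assume (A2.1)--(A2.3). Then $|u(t,x)-u(t,x')|\leq C\Xi|x-x'|$ in each of the following cases:
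(i) $g\equiv0$; (ii) $h(t,x,y)=-\kappa y$ for a constant $\kappa$, and
$\partial g/\partial\nn=\kappa g$ on $\partial\mho$; (iii) $n=1$.
\end{proposition}

\begin{proof}
Only the values of $\tilde h$ on $\partial\mho$ enter \eqref{GBSDE}. In cases (i) and (ii) we
may thus take $\tilde h=h$. The term $[G]_{I_k}$ then disappears from \eqref{oscH}, and the
proofs of Lemmas \ref{linear} and \ref{excursion} give the claim.

In case (iii), let $t=t'$ and $\bar X=X-X'$. The function $\psi(z)=\sqrt{z^2+\epsilon^2}$
satisfies $|\psi'|\leq1$, $\psi''\leq1/\psi$ and
$\psi(z+y)-\psi(z)-\psi'(z)y\leq y^2/(2\psi(z))$. So $\psi(\bar X)$ has drift at most $CX^*$,
and its martingale part has $L^2$ norm at most $C\delta$. As $\mho$ is an interval, the local
time terms equal $-|\psi'(\bar X)|(dA+dA')$. Letting $\epsilon\to0$ gives
\[
\Big\|\int_t^1\one_{\{\bar X\neq0\}}(dA+dA')\Big\|_2\leq C\delta.
\]
By pathwise uniqueness, $K$ is constant after the first zero of $\bar X$. Hence
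$\|\int|dK|\|_2\leq C\delta$, and Lemma \ref{linear} applies.
\end{proof}

\begin{theorem}\label{upper}
Assume (A2.1)--(A2.3). Then $u$ has a continuous version, and there is an almost surely finite
random variable $\mathcal{K}$ such that
\[
|u(t,x)-u(t,x')|\leq\mathcal{K}\,|x-x'|\,\Lambda(|x-x'|)
\]
for all $t\in[0,1]$ and all distinct $x,x'\in\bar\mho$.
\end{theorem}

\begin{proof}
Step 1: a fixed pair of points. Let $\zeta=(t,x)$ and $\zeta'=(t',x')$. Lemmas
\ref{linear}--\ref{scales} give, for every $J$,
\begin{equation}\label{pair}
|v(\zeta)-v(\zeta')|\leq C\delta(\zeta,\zeta')(\Xi\Lambda_J+\mathcal{R}_J),\qquad
\mathcal{R}_J=\liminf_{\epsilon\to0}\|R_{J,\epsilon}\|_2.
\end{equation}
For fixed $(W,N)$ the intervals $I_k$ are deterministic, so the variables $[G]_{I_k}$ are
independent under $P^B$. Proposition \ref{noise} and Jensen's inequality give
\[
E^B\exp(c_02^JR_{J,\epsilon}^2)\leq\prod_{k:|I_k|<2^{-J}}2^{2^J|I_k|}\leq2^{2^J}.
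\]
By Jensen's inequality in $(W,N)$, Fubini's theorem and Fatou's lemma, the same bound holds
for $\mathcal{R}_J$. Hence, for every pair of points,
\begin{equation}\label{tail}
P^B(\mathcal{R}_J>y)\leq(2e^{-c_0y^2})^{2^J}.
\end{equation}

Step 2: chaining. Choose increasing $2^{-i}$-nets $\mathcal{N}_i$ of $[0,1]\times\bar\mho$ for
the metric $\delta$, with $\#\mathcal{N}_i\leq C2^{(n+8)i}$. For pairs in $\mathcal{N}_i$ take
$J=J(2^{-i})$, so that $2^J\geq i$. For a large fixed $y$, the bounds \eqref{tail} are summable
over these pairs and over $i$. The Borel--Cantelli lemma gives a finite $\mathcal{K}_0$ with
\[
|v(\zeta)-v(\zeta')|\leq\mathcal{K}_0\,\delta(\zeta,\zeta')\Lambda(2^{-i}),
\qquad\zeta,\zeta'\in\mathcal{N}_i,\quad i\geq0.
\]
Take two points of $\bigcup_i\mathcal{N}_i$ with $2^{-i-1}<\delta\leq2^{-i}$, and join them
through their nearest points in $\mathcal{N}_i,\mathcal{N}_{i+1},\dots$. By \eqref{slow},
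\[
|v(\zeta)-v(\zeta')|\leq C\mathcal{K}_0\sum_{i'\geq i}2^{-i'}\Lambda(2^{-i'})
\leq C\mathcal{K}_0\,\delta\Lambda(\delta).
\]
For $\delta>1$ the same conclusion follows by starting from $\mathcal{N}_0$. Thus $v$ extends
continuously from the nets. The extension is a version of $v$, since \eqref{pair} and
\eqref{tail} with $J=0$ show that $v$ is continuous in probability. Finally, $G$ is Lipschitz
in $x$ with constant $C\Xi$.
\end{proof}

\section{Optimality of the modulus}

Throughout this section $B$ is one-dimensional and $\Lambda$ is unbounded. For large $k$, let
$J=J_k$ be the least integer with $\Lambda_J\geq2^k$, and let $L=L_k=2^{2^J}$. Define a L\'evy
martingale $Z$ with $EZ(t)^2=St$ by
\begin{align*}
Z&=W^1,& S&=1&&\mbox{if }\varsigma=1,\\
Z(t)&=\int_0^t\!\!\int_{\rho^2\leq2^{-J}}\rho\,\tilde N(ds,de),& S&=\Sigma_J&&\mbox{if }\varsigma=0.
\end{align*}
The minimality of $J$ gives $\Sigma_J\log(2+J)\geq4^k-1$. Hence
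\begin{equation}\label{size}
S\log J\geq c4^k,\qquad S\leq C.
\end{equation}

Put $\varpi(t)=E[Z(t)-\inf_{s\leq t}Z(s)]=-E\inf_{s\leq t}Z(s)$. This function is nondecreasing
and subadditive, and $\varpi(t)\leq2\sqrt{St}$ by Doob's inequality. For $t\geq2^{-3J/4}$, the
L\'evy martingale $Z(t\,\cdot)/\sqrt{St}$ has unit variance and jumps of size at most
$2^{-J/8}/\sqrt S$. By \eqref{size} this bound tends to $0$ as $k\to\infty$. The functional
central limit theorem and Doob's $L^2$ bound therefore give
\begin{equation}\label{clt}
\varpi(t)/\sqrt{St}\to\sqrt{2/\pi}\quad\mbox{as }k\to\infty,
\mbox{ uniformly for }2^{-3J/4}\leq t\leq1.
\end{equation}

Let $\mathfrak{F}_k$ be the set of all families $\cI$ of disjoint dyadic intervals
$I=[s_I,t_I)\subset[0,1)$ of length at least $2^{-J/2}$. There are at most $2^J$ such intervals,
so $\#\mathfrak{F}_k\leq L$. Define
\[
\Upsilon_\cI(s)=\sum_{I\in\cI}\varpi(s-s_I)\one_I(s).
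\]
The next lemma adapts the covering argument used for the variation of Brownian paths in
\cite{Ta,Qi}.

\begin{lemma}\label{cover}
Almost surely, $\max_{\cI\in\mathfrak{F}_k}\int_0^1\Upsilon_\cI\,dB\geq c2^k$ for all large $k$.
\end{lemma}

\begin{proof}
Let $\mathsf{h}_I$ be the $L^2$-normalized Haar function that is positive on the right half of
$I$. The variables $\zeta_I=\int\mathsf{h}_IdB$ are independent and standard normal. Let $\cI$
consist of the maximal dyadic intervals with $|I|\geq2^{-J/2}$ and $\zeta_I\geq\sqrt{\log J}$.
For large $k$, the last inequality has probability at least $J^{-2/3}$. So the expected measure
of the set not covered by $\cI$ is at most $\exp(-J^{1/3}/2)$, which is summable in $k$ by
\eqref{size}. Almost surely, therefore, $\sum_{I\in\cI}|I|\geq1/2$ for all large $k$.

Write $\varpi(\cdot-s_I)\one_I=c_I\mathsf{h}_I+\psi_I$ with $\psi_I\perp\mathsf{h}_I$. Then
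$\psi_I$ is supported in $I$ and $\|\psi_I\|_{L^2}\leq C|I|$. Monotonicity of $\varpi$ and
\eqref{clt} give
\[
c_I\geq\tfrac14\sqrt{|I|}\,\big(\varpi(3|I|/4)-\varpi(|I|/2)\big)\geq c\sqrt S\,|I|.
\]
By \eqref{size}, $\sum_{I\in\cI}c_I\zeta_I\geq c2^k$ for all large $k$.

Now fix $I$ and condition on $I\in\cI$. This event involves only $\zeta_I$ and the variables
$\zeta_{I'}$ with $I'\supsetneq I$. Each of the latter is conditioned on an event of probability
at least $1/2$, so $|\zeta_{I'}|$ has conditional mean at most $2$. Its coefficient in
$\int\psi_IdB$ has absolute value at most $C|I|\sqrt{|I|/|I'|}$. The rest of $\int\psi_IdB$ is a
centered Gaussian variable, independent of the event, with variance at most $C|I|^2$. Hence
\[
E^B\sum_{I\in\cI}\Big|\int\psi_IdB\Big|\leq C\sum_I|I|\,P^B(I\in\cI)\leq C.
\]
By Markov's inequality and the Borel--Cantelli lemma, this sum is almost surely at most
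$2^{k/2}$ for all large $k$.
\end{proof}

We next realize $\Upsilon_\cI$ approximately as the mean of a reflected process. For each
$\cI\in\mathfrak{F}_k$, choose a smooth function $\beta_\cI:\mathbb{R}\to[0,1]$ such that
$|\beta_\cI^{(i)}|\leq C_iL^i$ for all $i$ and
\[
\beta_\cI=0\ \mbox{ on }\bigcup_{I\in\cI}\Big[s_I,t_I-\frac3L\Big],\qquad
\beta_\cI=1\ \mbox{ outside }\bigcup_{I\in\cI}\Big(s_I-\frac1L,t_I-\frac2L\Big).
\]
The Skorokhod reflection of $Z-L^2\int_0^\cdot\beta_\cI$ at $0$ is
\[
Y_\cI(s)=\sup_{0\leq s'\leq s}\Big(Z(s)-Z(s')-L^2\int_{s'}^s\beta_\cI\Big).
\]
Its regulator is continuous because $Z$ has no negative jumps. Let $Z^*$ be the oscillation of
$Z$ on $[0,1]$. Then $0\leq Y_\cI\leq Z^*$ and $\|Z^*\|_2\leq C$.

\begin{lemma}\label{realize}
We have $\int_0^1(EY_\cI(s)-\Upsilon_\cI(s))^2ds\leq CL^{-1/2}$.
\end{lemma}

\begin{proof}
The event $\{Z^*>L\}$ contributes at most $C/L$ to $EY_\cI(s)$. Outside this event, the times
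$s'$ with $\int_{s'}^s\beta_\cI\geq1/L$ may be dropped from the supremum.

Let $s\in[s_I,t_I-3/L]$ with $I\in\cI$. Then $\beta_\cI=0$ on $[s_I,s]$ and $\beta_\cI=1$ on
$[s_I-2/L,s_I-1/L]$. So
\[
\varpi(s-s_I)\leq EY_\cI(s)\leq\varpi(s-s_I+2/L)+C/L\leq\varpi(s-s_I)+CL^{-1/2}.
\]
If $s$ is at distance more than $3/L$ from all intervals of $\cI$, then $\beta_\cI=1$ on
$[s-1/L,s]$, and $EY_\cI(s)\leq\varpi(1/L)+C/L\leq CL^{-1/2}$. The remaining times have measure
at most $C2^J/L\leq CL^{-1/2}$, and both functions are bounded.
\end{proof}

\begin{theorem}\label{lower}
Let $n\geq2$, let $\phi$ be smooth, and let $\varsigma$ and $\nu$ be such that $\Lambda$ is
unbounded. Let $f\equiv0$, $l\equiv0$ and $h(t,x,y)=-\kappa y$ with $\kappa\geq0$. Let
$g\in C_b^\infty(\mathbb{R}^n)$ be independent of time, with $\partial g/\partial\nn\neq\kappa g$
at some point of $\partial\mho$. Then there are $b,\sigma,\gamma$ satisfying (A2.1) and a
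constant $c>0$ such that
\[
\liminf_{r\to0}\ \frac1{r\Lambda(r)}\sup_{|x-x'|\leq r}|u(0,x)-u(0,x')|\geq c\qquad\mbox{a.s.}
\]
If $\varsigma=1$, one can take $\gamma\equiv0$. If $\varsigma=1$ and $n\geq3$, one can in
addition take $b$ and $\sigma$ of class $C^\infty$ on $[0,1]\times\bar\mho$.
\end{theorem}

\begin{proof}
Step 1: a formula for $u$. Put $q=\nabla\phi\cdot\nabla g-\kappa g$ and $\hat B(s)=B(1)-B(s)$.
Then $\tilde f=\hat B\cL g$ and $\tilde h=-\kappa y+q\hat B$. For the process started at
$(0,x)$, let $\Phi_x(s)=E[e^{-\kappa A(s)}g(X(s))]$. Equation \eqref{GBSDE} and It\^o's formula give
\[
v(0,x)=E\int_0^1e^{-\kappa A}\hat B\,\big(\cL g(s,X)ds+q(X)dA\big)=\int_0^1\hat B\,d\Phi_x.
\]
Integrating by parts, we obtain
\begin{equation}\label{formula}
u(0,x)=\int_0^1\Phi_x(s)dB(s).
\end{equation}
Replacing $g$ by $-g$ changes only the sign of $u$. We may therefore assume that $q\geq q_0>0$
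on a patch of $\partial\mho$.

Step 2: the coefficients. On this patch take boundary normal coordinates
\[
x=P(\theta)+z\nn(P(\theta)),\qquad\theta\in(-2,2)^{n-1},\quad0\leq z<3z_0.
\]
Let $\chi(\theta,z)$ be a smooth function with values in $[0,1]$ and with compact support in
$(-2,2)^{n-1}\times[0,2z_0)$, equal to $1$ on $[-1,1]^{n-1}\times[0,z_0]$. Let
$\mathbf{e}=\chi\,\nn(P(\theta))$, extended by zero to $\bar\mho$.

Let $k_0$ be large. For each $k\geq k_0$, assign to the families $\cI\in\mathfrak{F}_k$ disjoint
open subintervals of $(2^{-k},2^{1-k})$, of length $L_k^{-2}$ and with centers $\theta_{k,\cI}$.
This is possible because $\#\mathfrak{F}_k\leq L_k$ and $L_k>2^k$. Fix a smooth function
$\omega$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put
\[
\omega_{k,\cI}(\theta)=\omega(L_k^2(\theta_1-\theta_{k,\cI})),\qquad
a_k(\theta)=\sum_{\cI\in\mathfrak{F}_k}\omega_{k,\cI}(\theta)|\theta_1-\theta_{k,\cI}|,
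\]
and define the drift by
\[
b(t,x)=-\sum_{k\geq k_0}\sum_{\cI\in\mathfrak{F}_k}
L_k^{-k}\omega_{k,\cI}(\theta)\beta_\cI(t)\,\mathbf{e}(x).
\]
The $k$th term has $C^i$ norm at most $C_iL_k^{2i-k}$, so $b$ is $C^\infty$. Writing $\sigma^1$
for the first column of $\sigma$, we take
\begin{align*}
\sigma^1&=\theta_2\,\mathbf{e}&&\mbox{if }\varsigma=1,\ n\geq3,\\
\sigma^1&=\sum_{k\geq k_0}a_k\,\mathbf{e}&&\mbox{if }\varsigma=1,\ n=2,\\
\gamma&=\sum_{k\geq k_0}a_k\,\rho(e)\one_{\{\rho(e)^2\leq2^{-J_k}\}}\,\mathbf{e}&&\mbox{if }\varsigma=0.
\end{align*}
In each case the remaining coefficients are zero. The functions $a_k$ are uniformly Lipschitz,
have disjoint supports, and satisfy $0\leq a_k\leq z_0$. So (A2.1) holds.

Step 3: two nearby starting points. Fix $k$ and $\cI\in\mathfrak{F}_k$, and let $r=r_k=L^{-k-2}$.
Let $x'=P(\theta_{k,\cI},0,\dots,0)$. Let $x\in\partial\mho$ be obtained from $x'$ by increasing
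$\theta_2$ by $r$ in the first case, and by increasing $\theta_1$ by $r$ in the other two cases.

All coefficients point along the normal lines, so $\theta$ is constant along \eqref{RSDE}. On the
normal lines through $x$ and $x'$, and for $z\leq z_0$, the drift of $z$ is $-rL^2\beta_\cI$. The
noise is $r\,dZ$ on the first line and zero on the second. Thus
\[
X'\equiv x',\qquad A'(s)=rL^2\int_0^s\beta_\cI\leq1/L.
\]
On $\{rZ^*<z_0\}$ we have
\[
X=x+rY_\cI\,\nn(x),\qquad A=A'+rY_\cI-rZ.
\]
Taylor's formula gives, on this event,
\[
e^{-\kappa A}g(X)=e^{-\kappa A'}\big(g(x)+rq(x)Y_\cI+r\kappa g(x)Z\big)+O((rZ^*)^2).
\]
The same expansion holds on $\{rZ^*\geq z_0\}$, since the left side is bounded. As $EZ(s)=0$,
\[
\frac{\Phi_x(s)-\Phi_{x'}(s)}r=\frac{g(x)-g(x')}r+q(x)EY_\cI(s)+O(1/L).
\]
By \eqref{formula} and Lemma \ref{realize},
\[
\frac{u(0,x)-u(0,x')}{r_k}=\frac{g(x)-g(x')}{r_k}B(1)
+q(x)\int_0^1\Upsilon_\cI\,dB+\eta_{k,\cI},
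\]
where $\eta_{k,\cI}$ is centered Gaussian with variance at most $CL^{-1/2}$. The probability that
$|\eta_{k,\cI}|>1$ for some $\cI\in\mathfrak{F}_k$ is at most $2L\exp(-c\sqrt L)$, which is summable
in $k$. By Lemma \ref{cover}, almost surely, for every large $k$ one of these pairs satisfies
\begin{equation}\label{gap}
u(0,x)-u(0,x')\geq c2^kr_k.
\end{equation}

Step 4: all small scales. Let $r_{k+1}<r\leq r_k$. The two points in \eqref{gap} are joined in
$\partial\mho$ by a curve of length at most $Cr_k$. Cut it into at most $Cr_k/r$ pieces of length
at most $r$. On one of them the increment of $u(0,\cdot)$ is at least $c2^kr$.

By \eqref{size}, $k+3\leq2^{J_{k+1}}$ for large $k$, and so $J(r_{k+1})\leq2J_{k+1}$. Then
\eqref{slow} and the minimality of $J_{k+1}$ give
\[
\Lambda(r)\leq\Lambda_{2J_{k+1}}\leq C\Lambda_{J_{k+1}-1}\leq C2^k.
\]
The increment is therefore at least $c\,r\Lambda(r)$.
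\end{proof}

The example in the Introduction is the case $\varsigma=1$, $g\equiv1$, $\kappa=1$. Theorems
\ref{upper} and \ref{lower} together give the following criterion.

\begin{corollary}
Let $n\geq2$, let $\phi$ be smooth, and fix $\varsigma$ and $\nu$. The solution $u$ is almost
surely Lipschitz in $x$, uniformly in $t$, for all coefficients satisfying (A2.1)--(A2.3) if and
only if $\varsigma=0$ and \eqref{criterion} holds.
\end{corollary}

\begin{remark}
Every stable L\'evy measure satisfies \eqref{criterion}. Intermediate moduli also occur. Let
$\varsigma=0$ and $0<a<1$, and let $\nu$ be a measure on $\mathbb{R}$ with density
$|e|^{-3}(\log\frac1{|e|})^{-1}(\log\log\frac1{|e|})^{-1-a}$ near $0$. Then
$\Sigma_j\asymp(\log j)^{-a}$, and the optimal modulus is $r(\log\log\log(1/r))^{(1-a)/2}$.
\end{remark}

\begin{remark}
The exponent $2$ in (A2.3) is sharp for Proposition \ref{lip}(i). Fix a typical path of $B$ in
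Theorem \ref{lower}. Then $v$ is the Feynman--Kac solution of a deterministic problem whose data
are Lipschitz in space and whose flux is $-\kappa y+q(x)\hat B(t)$. This flux is H\"older continuous
in time of every order less than $1/2$, and $v(0,\cdot)$ is not Lipschitz. A flux that is H\"older
continuous of order $1/2$ satisfies (A2.3) and gives a Lipschitz solution.
\end{remark}

\end{document}
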